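# Repairing Loop-Free Programs with Algebraic Constants: Undecidability and a Decidable Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting the constants of a loop-free linear program to a specification in real arithmetic is decidable. We show that fitting them to a probabilistic specification is not. We study the probabilistic repair problem of Albarghouthi, D'Antoni and Drews when the new constants are real algebraic numbers. For Gaussian and uniform inputs and two-group fairness with a non-strict bound, it is undecidable whether a repair exists, and no algorithm approximates the best repair. With a strict bound, it is undecidable whether a best repair exists. We then locate the cause. If the Gaussians are truncated, the repairs that satisfy given *equalities* between probabilities are described by a computable formula of real arithmetic. Their existence is then decidable, and a nearly optimal one can be computed with no robustness assumption. Without truncation such a formula still exists, non-constructively, if only thresholds are repaired. Finally, deciding whether a *strict inequality* can be met is at least as hard as Tarski's exponential function problem, even for thresholds and truncated Gaussians.

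## 1 Introduction

Probabilistic repair starts from a loop-free program, a distribution on its inputs, and a postcondition on the probabilities of its outcomes. The task is to change the program's constants so that the postcondition holds and as few decisions as possible change. Albarghouthi, D'Antoni and Drews [2] introduced the problem in order to remove bias from classifiers.

Their algorithm, DIGITS, competes with *robust* repairs, those whose semantic neighbours are all correct. Its successor [10] makes the same assumption. This leaves a basic question open: can the problem itself be solved? A failed run does not show that no repair exists, and a repair that makes two probabilities equal is typically not robust.

A repair must be written down, so its constants need finite descriptions. We take them from the field $\mathbb A$ of real algebraic numbers, the values that a complete solver for real arithmetic returns. Over $\mathbb A$, non-probabilistic synthesis of loop-free programs is decidable. The formulation in [2] allows arbitrary real constants, and only Theorem 6 below covers those.

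**Technique: Integers from Angles.** If $X,Y$ are independent standard Gaussians, the test $c|X|>|Y|$ succeeds with a probability proportional to an angle. Equations between angles can force one algebraic constant to be rational and another to be an integer. This embeds Hilbert's tenth problem in a program with no loops and no products of holes.

**Theory: Transcendence.** When no angle varies with the holes, the picture reverses. The relevant Gaussian integrals are linearly independent at algebraic arguments. An equality of probabilities therefore reduces to cancellation of like terms, which is a polynomial condition on the holes.

**Contributions.** The first three results are for algebraic constants.

- For Gaussian and uniform inputs, repair for non-strict group fairness is undecidable and inapproximable. For strict group fairness, the existence of an optimal repair is undecidable (Theorem 1). With polynomial postconditions, one linear classifier suffices (Theorem 2).
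- For uniform, exponential and truncated Gaussian inputs, equalities between probabilities can be compiled into real arithmetic (Theorem 3). This gives a terminating, exactly correct, nearly optimal repair algorithm for such postconditions (Theorem 5).
- For untruncated Gaussians, the compilation exists non-constructively when the holes are thresholds or each test reads one random source (Theorem 4).
- Meeting a strict inequality is at least as hard as deciding the theory of the real exponential field. For real constants with uniform and exponential inputs, the two problems are equivalent (Theorem 6).

The results concern decidability, and we make no claim of efficiency. Proofs are in Appendix A.

## 2 Illustrative Examples

**Moving Thresholds.** The hiring example of [2] accepts an applicant when $h_1\le\mathsf{urank}\le h_2$. The rank is Gaussian with standard deviation 10, with mean 10 in the majority and 15 in the minority. Suppose we require equal acceptance rates, with $h_1<h_2$.

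Lemma 4 implies that two bounded intervals of positive length with algebraic endpoints have the same standard Gaussian probability only if they are equal or mirror images. The repairs are therefore given by $h_1+h_2=25$. None is robust, but a solver can search this line directly.

Now let the minority have standard deviation 5. Real solutions still exist, by the intermediate value theorem. But the two standardized intervals have different lengths, so no solution is algebraic. In both cases the algebraic solutions of a transcendental equation have a polynomial description.

**Rotating a Test.** Let $X,Y$ be standard Gaussians and $U$ uniform on $[0,1]$, all independent. Consider this sketch, with holes $u,h>0$.

```
if min: return u*|X| > |Y|
else:   return h*(1-U) > U
```

The two acceptance rates are
$$A(u)=\frac2\pi\arctan u,\qquad \rho(h)=\frac h{1+h}.$$
By the Gelfond–Schneider theorem, an algebraic $h$ has an algebraic partner $u$ with $A(u)=\rho(h)$ exactly when $h$ is rational. Fairness has defined the positive rationals, which no formula of real arithmetic can do.

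## 3 The Probabilistic Repair Problem

**Program Model.** Programs consist of linear assignments and conditionals and return a Boolean $r$. A *sketch* is a program in which some constants are replaced by holes $h=(h_1,\dots,h_d)$. A hole may occur more than once, and filling the holes gives the program $P_h$. In the *all-constants model*, used in [2], every numerical constant of the original program becomes a separate hole. All fixed constants lie in $\mathbb A$.

**Probabilistic Preconditions.** A precondition draws independent *sources* $z=(z_1,\dots,z_n)$ and computes the inputs from them by a loop-free linear program. A source is uniform on $[0,1]$, exponential, Gaussian, or Gaussian truncated to a bounded interval, with algebraic parameters. Coin flips and Laplace variables can be derived from these. A precondition is *truncated* if it has no untruncated Gaussian source.

**Probabilistic Postconditions.** A postcondition is a Boolean combination of atoms $e>c$, $e\ge c$ and $e=c$. Here $e$ is built by $+,-,\times,\div$ from constants and terms $\mathbb P(B)$, and $B$ is a Boolean combination of linear conditions on the inputs and $r$. An atom that divides by zero is false. A postcondition is *equational* if all its atoms are equalities. Group fairness bounds the quantity
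$$\mathit{ratio}=\frac{\mathbb P(r\mid \mathsf{min})}{\mathbb P(r\mid\neg\mathsf{min})}.$$
The example in [2] uses $\mathit{ratio}>0.8$, and its evaluation uses $\mathit{ratio}\ge0.85$.

**Tests.** Along each execution path, every comparison in the precondition, the sketch or an event $B$ examines the sign of an affine function of $z$. Its coefficients are polynomials in $h$. We call these finitely many functions *tests*. We have a *threshold sketch* if holes occur only in the constant terms of tests. An instance is *axis-parallel* if each test involves at most one source.

**Repair Problem.** Let $F$ be $\mathbb Q$, $\mathbb A$ or $\mathbb R$, with $\mathbb A$ as the default. A *repair over $F$* is a program $P_h$, with $h\in F^d$, that satisfies the postcondition. Its *distance* is $\mathbb P(P\ne P_h)$, where $P$ is the original program. We write $\mathrm{opt}$ for the infimum of the distances of repairs. A repair is *optimal* if it attains $\mathrm{opt}$.

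## 4 Undecidability of Repair

The functions $A$ and $\rho$ of Sect. 2 can express integer arithmetic.

**Lemma 1 (Arithmetic from angles).** *Let $F$ be $\mathbb A$ or $\mathbb Q$. From an integer polynomial $D$ one can compute a number $m$ and a sum $\Delta$ of squares of integer polynomials in $A(h_i),\rho(h_i)$, $1\le i\le m$, such that:*

1. *$\Delta$ vanishes at a point of $F_{>0}^m$ iff $D$ has a zero in the positive integers;*
2. *the infimum of $\Delta$ on $F_{>0}^m$ is $0$.*

Independent repetitions turn a polynomial in probabilities into a single probability.

**Lemma 2 (One bit).** *From $\Delta$ one can compute a precondition with Gaussian and uniform sources and a program that produces a bit $b$, with the following properties in the all-constants model over $F$. Every filling has $\mathbb P(b)\ge\frac12$, and the infimum is $\frac12$. The infimum is attained iff $D$ has a zero in the positive integers.*

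We can now state the main theorem.

**Theorem 1 (Undecidability).** *Let $F$ be $\mathbb A$ or $\mathbb Q$, and fix a rational $\tau\in(0,1]$. Consider repairs over $F$ in the all-constants model, with Gaussian and uniform sources.*

- *(a) For the postcondition $\mathit{ratio}\ge\tau$, it is undecidable whether a repair exists. The same holds for $\mathit{ratio}=\tau$.*
- *(b) For the postcondition $\mathit{ratio}\ge\tau$ and any $\gamma<1$, no algorithm returns a repair of distance at most $\mathrm{opt}+\gamma$ on every instance that has a repair.*
- *(c) For the postcondition $\mathit{ratio}>\tau$ with $\tau<1$, it is undecidable whether an optimal repair exists.*

Part (b) shows that no terminating algorithm can offer the guarantee of DIGITS with the robustness hypothesis simply removed. The programs in the proof are linear in their holes, so every synthesis query of DIGITS on them lies in linear real arithmetic.

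The complexity can also be moved from the program to the postcondition.

**Theorem 2 (Linear classifiers).** *Over $\mathbb A$ or $\mathbb Q$, with Gaussian and uniform sources, it is undecidable whether a classifier $c_0+\sum_i c_ix_i>0$ has a repair in the all-constants model for a postcondition $e\ge0$, where $e$ is a polynomial in probabilities.*

Without uniform inputs we obtain a reduction from the rational form of Hilbert's tenth problem, which a recent preprint [17] reports to be undecidable. Theorems 1 and 2 do not depend on that preprint.

**Proposition 1.** *With only Gaussian sources and coin flips, deciding whether a repair over $\mathbb A$ exists for $\mathit{ratio}\ge\tau$ is at least as hard as deciding whether an integer polynomial has a rational zero.*

## 5 Exact Repair Without Robustness

The reduction rotates a wedge that extends to infinity. We now show that, for equational postconditions, both features matter.

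A *defining formula* is a formula $\varphi(h)$ of real arithmetic such that, for every $h\in\mathbb A^d$, the program $P_h$ satisfies the postcondition iff $\varphi(h)$ holds.

### 5.1 Compiling Equalities into Real Arithmetic

For a word $w$ whose letters are positive reals, define the iterated integrals
$$G_\emptyset(t)=1,\qquad G_{aw}(t)=\int_0^t a\,e^{-a^2s^2}G_w(s)\,ds,\qquad G_w=G_w(1).$$
A product $G_uG_v$ is the sum of $G_w$ over all interleavings $w$ of $u$ and $v$, as one sees by ordering the integration variables. Hence the $\mathbb A$-span of the numbers $e^\beta G_w$, with $\beta$ and all letters in $\mathbb A$, is a ring $\mathcal E\subset\mathbb R$.

After affine rescaling, the sources have joint density $e^{q(z)}/N$ on a product of intervals $\Omega$. The polynomial $q$ has a term $-z_i^2$ for each Gaussian source, truncated or not, and a term $-z_i$ for each exponential source.

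An *algebraic procedure* computes with real numbers using constants from $\mathbb A$, field operations, square roots and sign tests. Its number of steps must be bounded independently of the values of its inputs.

**Lemma 3 (Symbolic integration).** *An algebraic procedure takes the inequalities of a full-dimensional polyhedron $K\subseteq\Omega$ and writes $\int_Ke^q$ as a finite sum of terms $c\,\Gamma\,e^\beta G_w$. It computes $c$, $\beta$, $w$, and a polyhedral cone whose Gaussian integral is $\Gamma$. The numbers $\Gamma$ lie in a finite set determined by the linear parts of the inequalities. For a truncated precondition, every $\Gamma$ is $1$.*

**Lemma 4 (Independence).** *The numbers $e^\beta G_w$, for $\beta\in\mathbb A$ and words $w$ over $\mathbb A_{>0}$, are linearly independent over $\mathbb A$.*

The letters vary with the holes, but the rule for cancelling terms does not. We can therefore run the zero test symbolically on unknown holes.

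**Theorem 3 (Truncated preconditions).** *Given a truncated precondition, any sketch and an equational postcondition, one can compute a defining formula. In particular, it is decidable whether a repair over $\mathbb A$ exists.*

Thus repair for $\mathit{ratio}=1$ is undecidable with Gaussian tails, and decidable once they are cut off, however far out. The tails can also be kept if the angles stay fixed.

**Theorem 4 (Untruncated preconditions).** *Consider equational postconditions and any precondition of Sect. 3.*

- *(a) Every threshold sketch has a defining formula.*
- *(b) There exists one algorithm that computes a defining formula for every axis-parallel instance.*

Both parts are non-constructive. Part (a) uses finitely much information about the angles of the instance. Part (b) uses one fixed fact: the minimal polynomial of $\sqrt\pi$ over the fraction field of $\mathcal E$, or that there is none. We do not know which alternative holds.

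### 5.2 The Repair Algorithm

A defining formula can be conjoined to every synthesis query of DIGITS. Algorithm 1 does so, and replaces random samples by a grid.

**Algorithm 1. Exact repair.** The input is an instance, a defining formula $\varphi$ and a rational $\varepsilon>0$.

1. Let $T$ bound the total number of tests in the precondition, $P$ and the sketch. Put $\eta=\varepsilon/(2n(2T+1))$.
2. For each source, choose a finite list of rationals on which every interval has frequency within $\eta$ of its probability. Let $S$ be the product of these lists.
3. For each Boolean labelling of $S$, ask a solver for real arithmetic for an $h\in\mathbb A^d$ that satisfies $\varphi$ and makes $P_h$ produce that labelling.
4. Among the programs found, return one that disagrees with $P$ on the fewest points of $S$. If there is none, return $\bot$.

**Theorem 5 (Soundness and completeness).** *Given a defining formula, Algorithm 1 terminates. It returns $\bot$ iff no repair over $\mathbb A$ exists. Otherwise it returns a program that satisfies the postcondition exactly and has distance at most $\mathrm{opt}+\varepsilon$.*

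## 6 Strict Inequalities

One might expect strict inequalities to be easier than equalities, since their solutions usually survive perturbation. The difficulty is to certify that there is no solution.

Tarski's exponential function problem asks whether the theory $\mathrm{Th}(\mathbb R_{\exp})$ of $(\mathbb R,+,\times,<,\exp)$ is decidable. The answer is positive under Schanuel's conjecture [14]. To our knowledge it is open unconditionally.

**Theorem 6 (Tarski's problem).** *Allow uniform sources and any one of the other three kinds. Over each of $\mathbb Q$, $\mathbb A$ and $\mathbb R$, the theory $\mathrm{Th}(\mathbb R_{\exp})$ Turing-reduces to the existence of repairs for threshold sketches and postconditions $e>0$. Conversely, with uniform and exponential sources, the existence of a repair over $\mathbb R$ reduces to $\mathrm{Th}(\mathbb R_{\exp})$ for all sketches and postconditions.*

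## 7 Related Work

**Probabilistic Repair and Synthesis.** The problem and the enumeration of labellings in Algorithm 1 come from [2]. Drews et al. [10] bound the number of synthesis queries. Both works guarantee convergence only relative to robust programs. For finite parametric Markov models, parameter synthesis lies in the existential theory of the reals [12]. Theorem 3 gives a reduction to real arithmetic even though the probabilities are transcendental functions of the parameters.

**Probabilistic Verification.** FairSquare [3] verifies fairness through converging bounds. Barthe et al. [4] decide differential privacy for a class of Laplace programs using a fragment of the exponential field. Bhusal et al. [7] verify loop-free Gaussian programs outside a finite set of critical error bounds. These works check a given program, whereas we quantify over its constants.

**Undecidability.** Richardson [19] obtains integers from the zeros of the sine on an unbounded domain. Our angles are bounded, and the integers come from algebraicity and a valuation. We use Robinson's definition of integrality at a prime [20,21] and Matiyasevich's theorem [15]. Akshay et al. [1] relate synthesis with rational outputs to Hilbert's tenth problem over $\mathbb Q$. That obstacle comes from requiring rational values, while Theorem 1 holds over a real closed field.

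**Integrals and Transcendence.** Lemmas 3 and 4 use established methods. These are reduction to faces by Stokes' formula [5], dissection of Gaussian integrals [16,18], iterated integrals and their functional independence [8,9], and Beukers' refinement of the Siegel–Shidlovskii theorem [6]. Fischler and Rivoal [11] compute the relations among values of given E-functions. For repair the functions themselves depend on the unknown holes, so we need a single rule that covers all fillings.

## A Proofs

### Proof of Lemma 1

We use three known results.

- It is undecidable whether an integer polynomial has a zero in the positive integers [15].
- *Gelfond–Schneider* [13]: if $x$ and $e^{i\pi x}$ are both algebraic, then $x$ is rational.
- Let $\mathbb Z_{(5)}$ be the set of rationals with denominator prime to 5. There is an integer polynomial $W$ such that a rational $x$ lies in $\mathbb Z_{(5)}$ iff $W(x,\mathbf w)=0$ for some rational vector $\mathbf w$ ([20]; [21, Chap. 4]).

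We also use the identity
$$e^{i\pi A(t)}=\frac{1+it}{1-it}.\tag{1}$$

Replace $D(n_1,\dots,n_k)$ by $(2n_1-1)D$, which has the same integer zeros. Introduce positive unknowns $n_j,s_j,t_j$, and vectors $\mathbf w_j$ whose entries are differences of two positive unknowns. Impose
$$D(n_1,\dots,n_k)=0,\qquad W\Big(\frac{t_j-2}{25},\mathbf w_j\Big)=0,\qquad A(s_j)=n_jA(t_j).\tag{2}$$
If $F=\mathbb A$, then for each unknown $y$ introduced so far add a positive unknown $u_y$ and the equation
$$A(u_y)=\rho(y).\tag{3}$$
Replace each occurrence of an unknown $y$ outside $A$ and $\rho$ by $\rho(y)/(1-\rho(y))$, and clear denominators. Let $\Delta$ be the sum of the squared differences between the two sides of these equations.

*A zero of $\Delta$ gives integers.* All unknowns in (2) are rational. This is immediate for $F=\mathbb Q$, and follows from (1), (3) and Gelfond–Schneider for $F=\mathbb A$.

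Fix $j$ and drop the index. We have $t=2+25M$ with $M\in\mathbb Z_{(5)}$, so
$$1+t^2=5(1+20M+125M^2).$$
Let $v$ be the valuation of $\mathbb Q(i)$ at the prime $2+i$. Then $v(1+it)$ and $v(1-it)$ are nonnegative integers with sum $1$. Hence $\alpha=(1+it)/(1-it)$ has $v(\alpha)=\pm1$.

Write $n=a/b$ and $\alpha'=(1+is)/(1-is)\in\mathbb Q(i)$. By (1) and (2), $(\alpha')^b=\alpha^a$. Therefore $b\,v(\alpha')=\pm a$, and $n$ is an integer.

*Integers give a zero of $\Delta$.* Take a zero of $D$ in the positive integers. The set $2+25\mathbb Z_{(5)}$ is dense in $\mathbb R$, so it contains $t_j>0$ with $n_jA(t_j)<1$. Choose rational witnesses $\mathbf w_j$. The number $s_j=\tan(n_j\arctan t_j)$ is positive, and it is rational by the addition formula. Each $u_y=\tan(\pi\rho(y)/2)$ is positive, and it is algebraic because $\rho(y)$ is rational.

*The infimum.* Put $n_1=\frac12$, $n_j=1$ for $j>1$, and $t_j=2$. The same formulas for $\mathbf w_j,s_j,u_y$ give a positive real zero of $\Delta$. Since $\Delta$ is continuous and $F$ is dense in $\mathbb R$, the infimum over $F$ is $0$. ∎

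### Proof of Lemma 2

Write $\Delta=\sum_{l=1}^L\sigma_lM_l$, where $\sigma_l=\pm1$ and the $M_l$ are monomials, possibly repeated. Let $g\ge1$ bound their degrees. The program has one constant $c_{ij}$ for each $i\le m$ and $j\le g$, and no other numerical constants. Its inputs are pairs $(x_{ij},x'_{ij})$ and bits `probe`, `sign`, `coin`.

```
y_ij = c_ij * x_ij              (for each i, j)
all  = AND over i,j of (y_ij >  x'_ij)
same = AND over i,j of (y_ij == y_i1)
if probe: b = coin or not (all and same)
else:     b = (sign if all else coin)
```

The precondition makes `coin` an independent fair bit. With probability $\frac23$ it sets `probe` and makes every pair $(1,0)$.

Otherwise it chooses $l$ uniformly and sets `sign` iff $\sigma_l=1$. Each factor of $M_l$ that mentions $h_i$ receives its own index $j$. The pair $(x_{ij},x'_{ij})$ is a fresh copy of $(|X|,|Y|)$ for a factor $A(h_i)$, and of $(1-U,U)$ for a factor $\rho(h_i)$. Unused pairs are $(0,-1)$, so their comparisons succeed.

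Call a filling *valid* if $c_{ij}=c_{i1}>0$ for all $i,j$. An invalid filling gives $b=\mathsf{true}$ whenever `probe` holds, so $\mathbb P(b)\ge\frac23$. For a valid filling put $h_i=c_{i1}$. Given $l$, the bit `all` holds with probability $M_l$, so
$$\mathbb P(b)=\frac23\cdot\frac12+\frac1{3L}\sum_l\frac{1+\sigma_lM_l}{2}=\frac12+\frac{\Delta(h)}{6L}.$$
Lemma 1 completes the proof. ∎

### Proof of Theorem 1

Extend the precondition of Lemma 2 by a fair bit $\mathsf{min}$ and by the coins used below, all independent. In the original program, let the constants be distinct negative integers.

(a) Fix a rational $\eta\in(0,\frac12)$. Accept a majority applicant according to a coin of bias $\eta/2$. Accept a minority applicant iff $b$ is false and a coin of bias $\tau\eta$ succeeds. Then
$$\mathit{ratio}=2\tau\,(1-\mathbb P(b))\le\tau,$$
with equality iff $\mathbb P(b)=\frac12$. For either postcondition, a repair exists iff $D$ has a zero in the positive integers.

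(b) Choose $\eta$ with $\gamma<1-2\eta$. Add a *switch* $c_0x_0>x_0'$, where $c_0$ is a new constant and the precondition fixes $(x_0,x_0')=(1,0)$. When the switch is on, the program accepts everyone, which is a repair. When it is off, the program behaves as in (a).

Every program with the switch off has distance at most $\eta$. Every program with the switch on has distance at least $1-\eta$. If $D$ has a zero, then $\mathrm{opt}\le\eta$, so a repair of distance at most $\mathrm{opt}+\gamma$ has the switch off. If $D$ has no zero, every repair has the switch on. The sign of the returned $c_0$ would thus decide whether $D$ has a zero.

(c) Accept a majority applicant according to a fair coin. Accept a minority applicant iff the switch is on and $b$ holds. The ratio is $0$ with the switch off, and $2\mathbb P(b)\ge1$ with it on. So the repairs are the programs with the switch on, and their distance is $\frac12\mathbb P(b)$. By Lemma 2, $\mathrm{opt}=\frac14$, and it is attained iff $D$ has a zero. ∎

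### Proof of Theorem 2

Take the classifier $c_0+\sum_{i\le m}c_ix_i+c_{m+1}x'>0$. The precondition chooses uniformly among the following cases, and records the choice in an input that the classifier ignores. Unmentioned features are zero.

1. $x'$ is a standard Gaussian.
2. $x'=-1$.
3. For each $i$, a case with $x_i=1$.
4. For each $i$, a case with $(x_i,x')=(|X|,|Y|)$.
5. For each $i$, a case with $(x_i,x')=(1-U,U)$.

The acceptance rate in each case is a constant multiple of a term $\mathbb P(B)$. The rates in cases 1–3 equal $\frac12,1,1$ respectively iff $c_0=0$, $c_{m+1}<0$ and $c_1,\dots,c_m>0$. The rates in cases 4 and 5 are then $A(h_i)$ and $\rho(h_i)$, where $h_i=c_i/|c_{m+1}|$.

Let $-e$ be the sum of the squared deviations from the required rates in cases 1–3, plus the polynomial $\Delta$ evaluated at the rates of cases 4 and 5. This is a sum of squares. So $e\ge0$ is satisfiable over $F$ iff $\Delta$ has a zero in $F_{>0}^m$. Apply Lemma 1. ∎

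### Proof of Proposition 1

The six exponentials theorem [13] states that if $x_1,x_2$ are linearly independent over $\mathbb Q$, and so are $y_1,y_2,y_3$, then some $e^{x_ky_j}$ is transcendental.

Put $(t_1,t_2,t_3)=(2,4,6)$. The numbers $1+t_j^2$ are the distinct primes $5,17,37$. Taking valuations in (1) at Gaussian primes above them shows that the $A(t_j)$ are linearly independent over $\mathbb Q$.

For positive algebraic unknowns $s_1,s_2,s_3$, require that the three quotients $A(s_j)/A(t_j)$ have a common value $x$. Apply the theorem to $1,x$ and $y_j=i\pi A(t_j)$. By (1) all six exponentials are algebraic, so $x$ is a positive rational. Conversely, every rational $x\in(0,1)$ occurs, with $s_j=\tan(x\arctan t_j)$.

Every rational has the form $(x-x')/x''$ with $x,x',x''\in\mathbb Q\cap(0,1)$. Substitute such an expression for each variable of the given polynomial, clear denominators, and sum the squares of all equations. This gives an integer polynomial $\Delta$ in the values $A(s)$ and the constants $A(t_j)$. It has a positive algebraic zero iff the given polynomial has a rational zero.

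Now use the constructions of Lemma 2 and Theorem 1(a). For a constant factor $A(t_j)$, the precondition itself tests $t_j|X|>|Y|$ on fresh Gaussians. On failure it sets one pair to $(0,1)$, which makes `all` false. No factor $\rho$ occurs. ∎

### Proof of Lemma 3

We treat $\int_Kp\,e^q$ for any polynomial $p$, by induction on the dimension $k$ of $K$. Each face is handled in coordinates on its affine hull.

The quadratic part $q_2$ of $q$ is negative semidefinite, and $q\le C-\kappa|z|$ on $K$ for some $C$ and $\kappa>0$. These properties pass to faces and justify the divergence theorem on unbounded polyhedra. For $k=0$ the integral is the single term $p(z)e^{q(z)}$.

*Degenerate case.* Suppose $q_2(v)=0$ for a direction $v\ne0$ of the affine hull. By semidefiniteness, $\partial_vq$ is a constant $\lambda$. Solve $(\partial_v+\lambda)\tilde p=p$ in polynomials, by integration if $\lambda=0$ and by a finite geometric series otherwise. Then
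$$\int_Kp\,e^q=\sum_{K'}\langle v,\nu_{K'}\rangle\int_{K'}\tilde p\,e^q,$$
where $K'$ ranges over the facets and $\nu_{K'}$ is the outward unit normal. The induction hypothesis applies.

*Definite case.* Otherwise an affine change of coordinates gives $q=\beta-|y|^2$. For every polynomial $f$,
$$y_if=\tfrac12\partial_if-\tfrac12(\partial_i-2y_i)f.$$
Induction on the degree therefore gives $p=c+\sum_i(\partial_i-2y_i)p_i$ with $c$ constant. Multiplied by $e^q$, the sum is a divergence, so it reduces to facets.

It remains to compute $J_K(1)$, where
$$J_K(t)=\int_{tK}e^{-|y|^2}dy=t^k\int_Ke^{-t^2|y|^2}dy\qquad(t>0).$$
Write the facet inequalities as $\langle\nu_{K'},y\rangle\le\delta_{K'}$. Define $J_{K'}$ in the facet's affine hull, with origin at its point nearest to $0$, and put $J=1$ for a point. Then
$$J_K'(t)=t^{k-1}\int_K\operatorname{div}\big(y\,e^{-t^2|y|^2}\big)\,dy=\sum_{K'}\delta_{K'}\,e^{-\delta_{K'}^2t^2}J_{K'}(t).$$
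As $t\downarrow0$, the indicator of $tK$ converges almost everywhere to that of the recession cone of $K$. So $J_K(0^+)$ is the integral $\Gamma$ of $e^{-|y|^2}$ over that cone. We drop this term if the cone has dimension below $k$. For $\delta\ne0$,
$$\int_0^t\delta e^{-\delta^2s^2}G_w(s)\,ds=\operatorname{sign}(\delta)\,G_{|\delta|w}(t).$$
By induction, $J_K(t)$ is a finite sum of terms $\pm\Gamma G_w(t)$.

*The numbers $\Gamma$.* Each is determined by the direction space and recession cone of a face of the original polyhedron, with the inner product given by $-q_2$. These are determined by the linear parts of the inequalities and by which inequalities are tight on the face. So there are finitely many possibilities.

For a truncated precondition, $q_2$ vanishes on all recession directions of $\Omega$. A face in the definite case is then bounded. Only its vertices contribute, and they have $\Gamma=1$.

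*The procedure.* Faces, normals and coordinates are found by Fourier–Motzkin elimination, linear algebra and square roots. The number of faces and the degrees of the polynomials are bounded in terms of $n$ and the number of inequalities. Hence the procedure is algebraic. ∎

### Proof of Lemma 4

*Step 1: the functions $e^{\beta t^2}G_w(t)$ are linearly independent over $\mathbb C(t)$.*

Suppose $\sum r_{\beta,w}(t)e^{\beta t^2}G_w(t)=0$ is a nontrivial relation. Choose one whose longest word has the least possible length $k$, and then with the fewest nonzero coefficients at length $k$. After dividing by a rational function and an exponential, we may assume $r_{0,w_0}=1$ for some word $w_0$ of length $k$.

Differentiation gives a relation with coefficients
$$r'_{\beta,w}+2\beta t\,r_{\beta,w}+\sum_{a>0}a\,r_{\beta+a^2,\,aw}.\tag{4}$$
It has no longer words, and fewer nonzero coefficients at length $k$. By minimality, every coefficient (4) vanishes.

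For $|w|=k$, this makes $r_{\beta,w}$ a constant multiple of $e^{-\beta t^2}$, so $r_{\beta,w}=0$ unless $\beta=0$. If $k=0$, the relation now reads $1=0$. Otherwise write $w_0=au$ and $r=r_{-a^2,u}$. The coefficient (4) at $(-a^2,u)$ gives
$$r'-2a^2t\,r=-a.$$
This has no rational solution. A pole of $r$ would give the left side a pole, and a nonzero polynomial $r$ would give it positive degree.

*Step 2: passing to values.*

An *E-function* is a series $\sum b_jx^j/j!$ with algebraic coefficients that satisfies a nonzero linear differential equation over $\overline{\mathbb Q}(x)$, and for which the conjugates of $b_j$ and a common denominator of $b_0,\dots,b_j$ grow at most exponentially. E-functions are closed under products.

Beukers [6, Corollary 1.4] proves the following. Suppose finitely many E-functions are linearly independent over $\overline{\mathbb Q}(x)$ and form a solution of a system $f'=Mf$ over $\overline{\mathbb Q}(x)$. Then their values at any nonzero algebraic point that is not a pole of $M$ are linearly independent over $\overline{\mathbb Q}$.

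For $w=a_1\cdots a_k$ put
$$H_w(x)=a_1\cdots a_k\int_{1\ge s_1\ge\dots\ge s_k\ge0}e^{-x\sum_ia_i^2s_i^2}\,ds,\qquad f_{\beta,w}(x)=e^{\beta x}H_w(x).$$
Then $G_w(t)=t^kH_w(t^2)$. Differentiating gives $f'_{\beta,\emptyset}=\beta f_{\beta,\emptyset}$ and
$$f'_{\beta,aw}=\Big(\beta-\frac{|aw|}{2x}\Big)f_{\beta,aw}+\frac a{2x}f_{\beta-a^2,w},$$
where $|aw|$ is the length of the word. So every finite family of these functions lies in a finite system whose only possible pole is $0$.

The coefficient of $x^j/j!$ in $H_w$ is
$$(-1)^j\sum_{j_1+\dots+j_k=j}\binom{j}{j_1,\dots,j_k}\frac{\prod_ia_i^{2j_i+1}}{\prod_{l=1}^k\sum_{i\ge l}(2j_i+1)}.$$
Its conjugates grow at most exponentially in $j$. The displayed denominators divide $\operatorname{lcm}(1,\dots,2j+k)^k=e^{O(j)}$, and the denominators of the $a_i$ contribute another exponential factor. So each $f_{\beta,w}$ is an E-function.

These functions are linearly independent over $\overline{\mathbb Q}(x)$, by Step 1 with $x=t^2$. Apply Beukers' theorem at $x=1$. ∎

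### Proof of Theorem 3

The signs of the tests determine the execution path and the truth of every event $B$. Up to a null set, $B$ is therefore a union of full-dimensional polyhedra with disjoint interiors. An algebraic procedure lists them from $h$. Thus $\mathbb P(B)=I_B/N$, where $I_B$ and $N$ are sums of integrals covered by Lemma 3.

An equational postcondition is a Boolean combination of polynomial equations in the $\mathbb P(B)$, including those that detect zero denominators. Multiplying by a power of $N$ turns each into a polynomial equation in the $I_B$ and $N$.

For one such equation, consider this procedure on input $h$:

1. Expand the integrals by Lemma 3.
2. Multiply out, adding exponents and interleaving words.
3. Collect terms with the same exponent and the same word, using equality tests.
4. Accept iff every collected coefficient is zero.

If $h$ is algebraic, so are all coefficients, exponents and letters. By Lemma 4, the procedure then accepts iff the equation holds.

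The procedure is algebraic, so its symbolic execution is a finite, computable tree. Describe each accepting path by an existential formula with one variable per intermediate value, and take the disjunction. The corresponding Boolean combination of these formulas is a defining formula. Since $\mathbb A$ is real closed, its satisfiability over $\mathbb A$ is decidable by Tarski's theorem. ∎

### Proof of Theorem 4

(a) In a threshold sketch the linear parts of the tests are fixed. By Lemma 3, the numbers $\Gamma$ come from a finite list that does not depend on $h$. The procedure identifies each entry by its defining inequalities. After steps 1 and 2 above, a polynomial equation therefore takes the form
$$\sum_{l=1}^L\Gamma_l\,x_l(h)=0.\tag{5}$$
Here the $\Gamma_l$ are fixed products of cone integrals. Each $x_l(h)$ is a sum of terms $c\,e^\beta G_w$ computed by an algebraic procedure, and it lies in $\mathcal E$ when $h$ is algebraic.

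Let $\mathcal F$ be the fraction field of $\mathcal E$. The set $\{x\in\mathcal F^L:\sum_l\Gamma_lx_l=0\}$ is a linear subspace of $\mathcal F^L$. It is therefore the kernel of a finite matrix $(\mu_{jl})$, whose entries can be taken in $\mathcal E$ by clearing denominators. This matrix does not depend on $h$.

For algebraic $h$, equation (5) is equivalent to the system $\sum_l\mu_{jl}x_l(h)=0$ for all $j$. Fix an expression for each $\mu_{jl}$ as a sum of terms $c\,e^\beta G_w$. Steps 2–4 and symbolic execution now give a defining formula as before.

(b) In an axis-parallel instance, every polyhedron is a product of intervals. Every contributing cone is a product of lines and half-lines, so its integral is a computable rational multiple of a power of $\sqrt\pi$. Equation (5) becomes $\sum_lx_l(h)(\sqrt\pi)^l=0$.

If $\sqrt\pi$ is transcendental over $\mathcal F$, this holds iff every $x_l(h)$ vanishes. Otherwise, fix its minimal polynomial over $\mathcal F$, scaled to have coefficients in $\mathcal E$. Pseudo-division by this polynomial uses only ring operations in $\mathcal E$, and the equation holds iff every coefficient of the remainder vanishes. Under either alternative, one algorithm works for all instances. ∎

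### Proof of Theorem 5

The lists in step 2 can be computed because the distribution functions of the sources are continuous and computable. Each query in step 3 is a decidable formula of real arithmetic, and has a computable algebraic witness if it is satisfiable.

Every program found satisfies $\varphi$, so it is a repair. Every repair produces some labelling of $S$, so $\bot$ is returned only when no repair exists.

For any $h$, the event $P\ne P_h$ meets each axis-parallel line in at most $2T+1$ intervals, counting points as intervals. Replace the sources by uniform draws from their lists, one source at a time. Each replacement changes the probability of this event by at most $(2T+1)\eta$. So the distance of every $P_h$ is within $\varepsilon/2$ of its disagreement frequency on $S$. The returned program minimizes this frequency over all repairs, and hence has distance at most $\mathrm{opt}+\varepsilon$. ∎

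### Proof of Theorem 6

Let $\mathcal M_k=\mathbb Z[x_1,\dots,x_k,e^{x_1},\dots,e^{x_k}]$. Every existential sentence of $\mathbb R_{\exp}$ is effectively equivalent to one of the form $\exists x.\,g(x)=0$ with $g\in\mathcal M_k$ for some $k$. We use three unconditional facts from [14,22].

- $\mathrm{Th}(\mathbb R_{\exp})$ is axiomatized by a recursive set of sentences together with its true existential sentences.
- If $g\in\mathcal M_k$ has a real zero, then it has one that is a nonsingular zero of some $f=(f_1,\dots,f_k)\in\mathcal M_k^k$.
- By Newton approximation, one can enumerate the pairs $(f,Q)$ in which $Q$ is a bounded open rational box containing a nonsingular zero of $f$.

The theory is complete, so it suffices to enumerate, with a repair oracle, those $g$ that have a zero.

We claim that $g$ has a zero iff, for some enumerated $(f,Q)$ and some integer $C$, the statement
$$\exists x\in Q:\quad g(x)^2-C|f(x)|^2>0\tag{6}$$
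is false. If it is false, then $g$ vanishes at the zero of $f$ in $Q$. Conversely, let $\alpha$ be a zero of $g$ and a nonsingular zero of $f$. Near $\alpha$ we have $|g(x)|=O(|x-\alpha|)$ and $|f(x)|\ge\kappa|x-\alpha|$ for some $\kappa>0$. So (6) is false for a small $Q$ and a large $C$.

It remains to express (6) as a repair problem. Write its left side as $V(x,e^x)$, where $V$ is an integer polynomial. The sketch has holes $x_1,\dots,x_k,\delta$, and returns false unless $x\in Q$ and $0<\delta<1$. Otherwise it performs one of the comparisons below, selected by a random input that the postcondition can inspect.

Comparisons with uniform inputs make each $x_i$, and $\delta$, an affine function of a probability. For a standard Gaussian $Z$, put
$$Y_i=\frac{\mathbb P(x_i-\frac12<Z<x_i-\frac12+\delta)}{\mathbb P(x_i+\frac12<Z<x_i+\frac12+\delta)}.$$
The ratio of the densities at $x_i-\frac12+s$ and $x_i+\frac12+s$ is $e^{x_i+s}$. Hence $e^{x_i}\le Y_i\le e^{x_i+\delta}$. This remains true if $Z$ is truncated to an interval containing all the windows. For an exponential $Z$ of rate 1, use instead $Y_i=\mathbb P(Z>b-x_i)/\mathbb P(Z>b)=e^{x_i}$, with $b$ a large integer.

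Compute $\Lambda$ such that $|V(x,Y)-V(x,e^x)|\le\Lambda\delta$ for all $x\in Q$ and $0<\delta<1$. Take the postcondition
$$V(x,Y)-\Lambda\delta>0,$$
written so that it mentions the quotient $Y_1$. If the holes are out of range, it divides by zero and is false. Any repair therefore witnesses (6). Conversely, a witness of (6) gives a repair once $\delta$ is small. The set of repairs is open, so its nonemptiness is the same over $\mathbb Q$, $\mathbb A$ and $\mathbb R$.

For the converse reduction, suppose all sources are uniform or exponential. Then $q_2=0$, and Lemma 3 produces only terms $c\,e^\beta$. That lemma is valid for all real inputs. Its symbolic execution thus defines each $\mathbb P(B)$, as a function of real $h$, by a computable formula of $\mathbb R_{\exp}$. The existence of a repair is then a sentence of that structure. ∎
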